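# On sufficient summaries in variational inference: a Pitman–Koopman–Darmois theorem for the λ-exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a λ-exponential family, the Rényi divergence of order $1-\lambda$ depends on the target only through finitely many escort moments and an additive constant. We prove a converse. We allow any divergence that satisfies the data-processing inequality together with mild strictness, finiteness and continuity conditions, and any continuous summary of the target. The approximating family consists of mutually equivalent atomless distributions.

Suppose that the family is analytic in its parameter and that its likelihood ratios are not determined by a finite partition. Then a sufficient summary with $M$ coordinates exists only if the family lies in a λ-exponential family of dimension at most $M$, for some real $\lambda$. If the parameter is identifiable and has dimension $M$, the divergence must be an increasing function of the Rényi divergence of order $1-\lambda$ on pairs with bounded log-likelihood ratio. When the family has bounded log-likelihood ratios, a piecewise version of the first result holds without any regularity in the parameter. Among elliptical families with a positive analytic generator, only the Gaussian and Student families can have a summary as short as their parameter.

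## 1 Introduction

Variational inference replaces a target distribution $\pi$ by the member $q$ of a family $\mathcal Q$ that minimizes a divergence $D(\pi,q)$. Each evaluation of this objective usually requires a new integration against the target. For the Kullback–Leibler divergence and an exponential family, a single integration is enough. The mean of the sufficient statistic under $\pi$ determines the objective up to a constant, and hence the solution of every constrained or penalized version of the problem.

Guilmeau, Chouzenoux and Elvira [10] developed the same mechanism for the λ-exponential family of Wong and Zhang [17]. They use the Rényi divergence of order $\alpha=1-\lambda$ and moments of the escort distribution, which is proportional to $\pi^\alpha$. This gives moment-matching conditions and proximal-like algorithms for heavy-tailed approximations, including Student distributions. They point out that the relation $\lambda+\alpha=1$ ties the divergence to the family. They end by asking for extensions to other divergences and to other couplings, in particular those related to elliptical distributions.

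In estimation, the corresponding question is answered by the Pitman–Koopman–Darmois theorem. Under regularity conditions, only exponential families admit sufficient statistics of bounded dimension [2, 11]. That theorem concerns one criterion, the likelihood. Later characterizations fix another criterion [9], or assume an integral form for the divergence [1, 3]. In the question raised in [10], the family, the divergence and the summary of the target are all unknown. To our knowledge, this case has not been treated.

We treat it for divergences that satisfy the data-processing inequality. We assume no integral form, additivity or differentiability, and the summary need not consist of moments. The results below hold under the conditions of Definition 1 and Assumption 1.

- **(i)** An analytic family that has a sufficient summary of dimension $M$, and does not reduce to a finite partition, lies in a λ-exponential family of dimension at most $M$ (Theorem 1). Escort moments attain this bound whenever the corresponding Rényi divergence is finite.
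- **(ii)** Without regularity in the parameter, a family with bounded log-likelihood ratios and such a summary is covered by countably many λ-exponential families of dimension at most $M+1$ (Theorem 2).
- **(iii)** In the setting of (i), suppose that the parameter is identifiable and of dimension $M$. Then the divergence is an increasing function of the Rényi divergence of order $1-\lambda$ on pairs with bounded log-likelihood ratio (Theorem 3). The relation $\lambda+\alpha=1$ is therefore forced.
- **(iv)** A positive analytic elliptical generator allows a finite summary only if it is a power or the exponential of a polynomial. Student families with free degrees of freedom, and two-component Gaussian or Student location mixtures, have no finite summary (Corollaries 2 and 3).

Since the divergence cannot be differentiated, we use only the order that data processing imposes on pairs of distributions. We perturb the target so that it moves away from one chosen member in this order, while its position relative to finitely many other members stays exactly the same. After a Laplace transform, this amounts to solving a linear system with matrix $(q_j(x)^z)$. A solution with the required sign exists unless this matrix loses rank at a real number $z$, with a suitable convention at $z=0$. That number is $\lambda$.

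Section 2 introduces the objects. Section 3 contains the technical results. Section 4 proves the characterizations and compares them with earlier work. Section 5 concludes.

## 2 Preliminaries

### Notation

The sample space $\mathcal X$ is standard Borel. The family $\mathcal Q$ consists of mutually equivalent probability distributions and has a distinguished member $q_0$. Everything below depends only on density ratios. We therefore take this member as the dominating measure $m$, so that $q_0=1$. Functions that agree almost everywhere are identified, and we write $\ell_j=\log q_j$.

We denote by $N(\mathcal Q)$ the least number of cells in a measurable partition on whose cells all ratios $q/q'$, for $q,q'\in\mathcal Q$, are constant. We set $N(\mathcal Q)=\infty$ if there is no such finite partition.

A *test function* is a smooth real function on $\mathbb R$ with compact support. We use the transform $\hat g(z)=\int e^{-zu}g(u)\,du$. The transforms of $g'$ and $g(\cdot+\ell)$ are $z\hat g$ and $e^{z\ell}\hat g$.

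### 2.1 Divergences and data processing

A *law* will mean a probability measure $L$ on $(0,\infty)$ with mean one. It is *bounded* if its support is a compact subset of $(0,\infty)$. For equivalent distributions $\pi$ and $q$, let $L(\pi,q)$ be the law of $\pi/q$ under $q$. Put

$$C_L(t)=\int (r-t)_+\,L(dr),\qquad t>0.$$

Then $C_{L(\pi,q)}(1)$ is the total variation distance between $\pi$ and $q$.

By Blackwell's theorem [4], some Markov kernel maps $(\pi',q')$ to $(\pi,q)$ if and only if $C_{L(\pi,q)}\le C_{L(\pi',q')}$. A divergence satisfying the data-processing inequality is thus a monotone function of the law. We write $D(\pi,q)=D(L(\pi,q))$.

**Definition 1.** A map $D$ from laws to $[0,\infty]$, with $D(\delta_1)=0$, is an *admissible divergence* if it has the following properties.

- **(i)** If $C_L\le C_{L'}$, then $D(L)\le D(L')$.
- **(ii)** This inequality is strict if, in addition, $C_L(1)<C_{L'}(1)$ and $D(L)<\infty$.
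- **(iii)** If $D(L)<\infty$ and $I\subset(0,\infty)$ is compact, then $D$ is finite and weakly continuous on the set of laws that agree with $L$ outside $I$.

Condition (ii) says that processing which strictly reduces total variation also strictly reduces $D$. Every $f$-divergence whose generator is not affine near $1$ is admissible, including total variation. Finite sums and maxima of admissible divergences are admissible. So are the normalized Rényi divergences

$$R_\alpha(L)=\frac{1}{\alpha(\alpha-1)}\log\int r^\alpha\,L(dr),\qquad \alpha\in\mathbb R,$$

where $R_1(\pi,q)=KL(\pi,q)$ and $R_0(\pi,q)=KL(q,\pi)$. For $\alpha>0$, the usual Rényi divergence is $\alpha R_\alpha$.

### 2.2 The λ-exponential family and the λ-dimension

Let $c_\lambda(u,v)=\lambda^{-1}\log(1+\lambda\langle u,v\rangle)$, with $c_0(u,v)=\langle u,v\rangle$. A λ-exponential family with statistic $T:\mathcal X\to\mathbb R^M$ consists of the densities

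$$q_\vartheta=\exp\big(c_\lambda(\vartheta,T)-\varphi_\lambda(\vartheta)\big)\tag{2.1}$$

with respect to some base measure, where $\varphi_\lambda$ ensures normalization [17]. Write $\log_\lambda r=(r^\lambda-1)/\lambda$ and $\log_0=\log$.

**Definition 2.** The *λ-dimension* of $\mathcal Q$ is

$$d_\lambda(\mathcal Q)=\dim\operatorname{span}\{1,\ \log_\lambda(q/q'):q\in\mathcal Q\}-1,$$

where $q'\in\mathcal Q$ is fixed. The value does not depend on $q'$. Members $q_1,\dots,q_n$ are *totally independent* if $d_\lambda(\{q_1,\dots,q_n\})=n-1$ for every real $\lambda$.

For $\lambda\ne0$, the number $d_\lambda(\mathcal Q)+1$ is the dimension of the span of the functions $q^\lambda$.

**Lemma 1.** *We have $d_\lambda(\mathcal Q)\le M$ if and only if $\mathcal Q$ is contained in a λ-exponential family with an $M$-dimensional statistic.*

*Proof.* The reverse implication follows from (2.1). For the direct one, take $q'=q_0$ and a basis $1,T_1,T_2,\dots$ of the space in Definition 2. The case $\lambda=0$ is immediate.

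If $\lambda\ne0$, center $T$ under a probability measure that is equivalent to $m$ and integrates $T$. Each member satisfies $q^\lambda=a+\langle b,T\rangle$. Integrating shows that $a>0$, and dividing by $a$ gives (2.1). ∎

### 2.3 Sufficient summaries

Let $\mathcal P$ be the set of densities $\pi$ such that $\log\pi$ is bounded, with the topology of the essential supremum norm. A summary that works for a larger class of targets also works for $\mathcal P$.

**Definition 3.** A *sufficient summary of dimension $M$* for $(D,\mathcal Q)$ is a continuous map $S:\mathcal P\to\mathbb R^M$ such that

$$D(\pi,q)=G\big(q,S(\pi),H(\pi)\big),\qquad \pi\in\mathcal P,\ q\in\mathcal Q,\tag{2.2}$$

for some real-valued $H$ and some $G$ that is non-decreasing in its last argument. No regularity is required of $G$ or $H$.

The main case is $D(\pi,q)=F(q,S(\pi))+H(\pi)$, the analogue of the Fisher–Neyman factorization. In that case $S(\pi)$ determines the minimizers of $D(\pi,\cdot)+h$ for every penalty $h$. Asking only for the unpenalized minimizer would be too weak, since that minimizer is itself a finite-dimensional function of the target.

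For $\lambda<1$, the next statement is the identity behind [10, Proposition 1].

**Proposition 1.** *If $d_\lambda(\mathcal Q)=M<\infty$ and $R_{1-\lambda}(q_0,q)<\infty$ for all $q\in\mathcal Q$, then $(R_{1-\lambda},\mathcal Q)$ has a sufficient summary of dimension $M$.*

*Proof.* The finiteness assumption makes the statistic $T$ of Lemma 1 integrable under $m$. Put $\alpha=1-\lambda$. If $\alpha\neq0$, substituting (2.1) gives

$$R_\alpha(\pi,q_\vartheta)=\frac{\varphi_\lambda(\vartheta)-c_\lambda(\vartheta,S(\pi))}{\alpha}+H(\pi),\qquad S(\pi)=\frac{\int T\pi^\alpha\,dm}{\int\pi^\alpha\,dm}.$$

If $\alpha=0$, center $T$ under $m$, so that $q_\vartheta=1+\langle\vartheta,T\rangle$. Then take $S(\pi)=\int T\log\pi\,dm$ and $H(\pi)=-\int\log\pi\,dm$. ∎

## 3 Technical results on targets and families

### 3.1 Assumptions and randomized targets

**Assumption 1.** The measure $m$ has no atoms, $D$ is admissible, and $D(q_0,q)<\infty$ for every $q\in\mathcal Q$.

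Fix members $q_1,\dots,q_n$. A *frame* is a pair $(Y,I)$, where $Y$ is a set of positive measure on which $\ell_1,\dots,\ell_n$ are bounded, and $I\subset(0,\infty)$ is a compact interval with $1$ in its interior.

**Definition 4.** A *randomized target* on $(Y,I)$ is a bounded measurable function $\kappa$ on $Y\times I$ such that

$$\inf\kappa>0,\qquad \int_I\kappa(x,p)\,dp=1,\qquad \int_Y\!\int_I p\,\kappa(x,p)\,dp\,dm=m(Y).$$

A *perturbation* is a bounded measurable function $\sigma$ on $Y\times I$ with $\int_I\sigma(x,p)\,dp=0$ for all $x$ and $\int_Y\int_I p\,\sigma\,dp\,dm=0$.

The value $p$ of a randomized target at $x\in Y$ is drawn from $\kappa(x,\cdot)$, and $p=1$ outside $Y$. This is the usual Young-measure description of a rapidly oscillating function. Randomized targets exist on every frame, and perturbations extend by zero to larger frames.

For $0\le j\le n$, let $L_j(\kappa)$ be the law of $p/q_j(x)$ when $x\sim q_j$. Its associated function is

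$$C_j(t)=\int_Y\!\int_I(p-tq_j(x))_+\,\kappa(x,p)\,dp\,dm+\int_{\mathcal X\setminus Y}(1-tq_j)_+\,dm.\tag{3.1}$$

These laws agree with $L(q_0,q_j)$ outside a fixed compact set. Hence $D_j(\kappa):=D(L_j(\kappa))$ is finite, and it is continuous in $\kappa$ for the uniform norm.

The next lemma is the only place where sufficiency is used directly.

**Lemma 2.** *Under Assumption 1, suppose that there is a sufficient summary of dimension $M$. Let $a\mapsto\sigma_a$ be a linear map from $\mathbb R^{M+1}$ to perturbations, such that $\kappa+\sigma_a$ is a randomized target whenever $|a|\le1$. Then there is a unit vector $a$ for which the numbers*

$$D_j(\kappa+\sigma_a)-D_j(\kappa-\sigma_a),\qquad 0\le j\le n,$$

*are all non-negative or all non-positive.*

*Proof.* Identify $(\mathcal X,m)$ with $[0,1]$ and Lebesgue measure, and put $U_k(x)=kx \bmod 1$. If $F(x,u)$ is bounded, measurable, and continuous in $u\in[0,1]$, then

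$$\int F(x,U_k(x))\,dm\longrightarrow\int\!\int_0^1F(x,u)\,du\,dm.\tag{3.2}$$

For products $F_1(x)F_2(u)$ this is Fejér's lemma. The general case follows by density in $L^1(m;C[0,1])$.

Let $P_a(x,\cdot)$ be the quantile function of $(\kappa+\sigma_a)(x,\cdot)$. These densities are uniformly bounded below, so $P_a(x,u)$ is Lipschitz in $(a,u)$, uniformly in $x$. Define

$$\pi^k_a(x)=c_k(a)P_a(x,U_k(x))\ \text{ on }Y,\qquad \pi_a^k=1\ \text{ outside }Y,$$

where $c_k(a)$ makes the total mass one. The map $a\mapsto\pi^k_a$ is continuous into $\mathcal P$. By the Borsuk–Ulam theorem [14], there is a unit vector $a_k$ with $S(\pi^k_{a_k})=S(\pi^k_{-a_k})$. By (2.2), the differences $D(\pi^k_{a_k},q_j)-D(\pi^k_{-a_k},q_j)$ are all non-negative or all non-positive.

Take a subsequence with $a_k\to a$. By (3.2) and the Lipschitz bound, $c_k(\pm a_k)\to1$ and $L(\pi^k_{\pm a_k},q_j)\to L_j(\kappa\pm\sigma_a)$ weakly. All these laws agree with $L(q_0,q_j)$ outside one compact set. Definition 1(iii) allows us to pass to the limit. ∎

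### 3.2 Moving the target away from a single member

A family of test functions indexed by points or tuples of points is *uniform* if it is jointly measurable, its supports lie in one compact set, and each derivative is uniformly bounded.

**Lemma 3.** *Let $E\subset Y^K$ be measurable and let $J\subset\{0,\dots,n\}$ be non-empty. Suppose that uniform families $g_a^{\mathbf x}$ and $\nu_j^{\mathbf x}$, indexed by $\mathbf x=(x_1,\dots,x_K)\in E$, satisfy*

$$\sum_{a=1}^K q_j(x_a)^z\,\hat g^{\mathbf x}_a(z)=z\,\hat\nu^{\mathbf x}_j(z),\qquad j\in J.\tag{3.3}$$

*Put $\nu_j=\int_E\nu_j^{\mathbf x}\,dm^K$. For $I$ large enough, there is a perturbation that adds $\nu_j(\log t)$ to $C_j(t)$ for every $j\in J$.*

*Proof.* For $y\in Y$, let $g_y=\sum_a\int 1_E(\mathbf x)\,g_a^{\mathbf x}\,dm^{K-1}$, where the $a$-th integral runs over tuples with $x_a=y$. Integrating (3.3) and inverting the transform gives

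$$\int_Y g_y(u+\ell_j(y))\,m(dy)=\nu_j'(u).\tag{3.4}$$

Put $\gamma_y(u)=-\int_u^\infty g_y$ and $\sigma(y,p)=\partial_p^2[\gamma_y(\log p)]$. The function $\sigma$ is bounded, vanishes for $p$ outside a compact interval, and has zero integral in $p$. Two integrations by parts give

$$\int(p-s)_+\,\sigma(y,p)\,dp=\gamma_y(\log s).$$

By (3.1) and (3.4), adding $\sigma$ changes $C_j(e^u)$ by $\int_Y\gamma_y(u+\ell_j(y))\,m(dy)=\nu_j(u)$. Letting $u\to-\infty$ shows that $\iint p\,\sigma=0$. ∎

To obtain a change of constant sign, we need a continuous form of Poincaré's theorem that a polynomial which is positive on $[0,\infty)$ has a non-zero multiple with non-negative coefficients. Results of this type for convolutions are due to Diamond and Essén [8]. We prove the version that we use.

**Lemma 4.** *There is a sequence of test functions $\psi_k$ with the following property. If $f$ is a compactly supported piecewise polynomial and $\hat f>0$ on $\mathbb R$, then $f*\psi_k\ge0$ and $(f*\psi_k)(0)>0$ for all large $k$.*

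*Proof.* Let $[a,b]$ be the convex hull of the support of $f$. Choose $\eta>0$ such that $f$ has a constant strict sign on each of $(a,a+2\eta)$ and $(b-2\eta,b)$. Choose $z_0>0$ with

$$e^{z_0\eta}\min\Big(\Big|\int_a^{a+\eta}f\Big|,\ \Big|\int_{b-\eta}^bf\Big|\Big)>\int|f|.$$

Suppose that $w\ge0$ and that $e^{z_0v}w(v)$ is non-increasing on $[a,b]$. The contribution of $[a,a+\eta]$ to $\int fw$ then dominates that of $[a+2\eta,b]$. So $\int fw$ is zero or has the sign of $f$ near $a$. Taking $w(v)=e^{-z_0v}$ shows that this sign is positive. By symmetry, $\int fw\ge0$ also holds when $e^{-z_0v}w(v)$ is non-decreasing.

Let $\rho_k(u)=e^{-u^2/k}1_{|u|\le k^2}$ and $B=\max(|a|,|b|)$. If $|u|\ge B+kz_0/2$, the function $w(v)=\rho_k(u-v)$ is of one of the two types above. Hence $(f*\rho_k)(u)\ge0$.

If $|u|\le B+kz_0/2$ and $k$ is large, the truncation plays no role, and

$$(f*\rho_k)(u)=e^{-u^2/k}\int f(v)\,e^{2uv/k}e^{-v^2/k}\,dv.$$

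Here $|2u/k|\le z_0+1$, and the integral equals $\hat f(-2u/k)+O(1/k)$ uniformly in $u$. It is therefore positive for large $k$. Take $\psi_k=\rho_k*\chi$, where $\chi\ge0$ is a fixed test function with $\chi(0)>0$. ∎

For a tuple $\mathbf x\in\mathcal X^K$, let $B(z)$ be the $n\times K$ matrix whose rows are the values at $\mathbf x$ of

$$q_1^z,\qquad \frac{q_2^z-q_1^z}{z},\quad\dots,\quad\frac{q_n^z-q_1^z}{z}.\tag{3.5}$$

At $z=0$ these functions are $1,\ell_2-\ell_1,\dots,\ell_n-\ell_1$. Total independence means that they are linearly independent for every real $z$.

The entries of $B$ are transforms of point masses and of signed indicators of intervals, with locations and endpoints among the $-\ell_j(x_a)$. Thus, for a test function $\psi$, the product of $\hat\psi$ with any fixed polynomial in $z$ and these entries is the transform of a uniform family indexed by $Y^K$.

**Proposition 2.** *Let $q_1,\dots,q_n$ be totally independent, with $n\ge2$. There are a frame, perturbations $\sigma_1,\dots,\sigma_n$, and a test function $\nu\ge0$ with $\nu(0)>0$, such that $\sigma_i$ adds $\delta_{ij}\,\nu(\log t)$ to $C_j(t)$ for $1\le i,j\le n$.*

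*Proof.* Take $K=n\cdot n!$ and divide $\mathbf x$ into blocks of $n$ points. We first show that, on a set of tuples of positive measure, $B(z)$ has rank $n$ for every real $z$.

Any $n$ linearly independent functions have a non-zero evaluation determinant on a set of blocks of positive measure. Choose the first block so that $\det(q_j(x_a)^z)\neq0$ at $z=1$. This determinant is a combination of at most $n!$ real exponentials in $z$, so it has fewer than $n!$ real zeros. For each zero, including $z=0$, choose another block on which the functions (3.5) are independent. Fubini's theorem proves the claim.

For such a tuple, $P=\det(BB^\top)$ is positive on $\mathbb R$. Every term of $P$ contains the transform of an indicator, so $P$ is the transform of a compactly supported piecewise polynomial. Lemma 4 applies to it. By countable additivity, we can choose $Y$, one function $\psi=\psi_k$, and a set $E\subset Y^K$ of positive measure, such that

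$$P\hat\psi=\hat\nu^{\mathbf x},\qquad \nu^{\mathbf x}\ge0,\qquad \nu^{\mathbf x}(0)>0\qquad(\mathbf x\in E).$$

Write $(q_j(x_a)^z)=U(z)B(z)$, where $U$ has first row $e_1^\top$ and $j$-th row $(e_1+ze_j)^\top$ for $j\ge2$. The matrix $zU^{-1}$ is polynomial in $z$. For each $i$, define a vector of $K$ test functions by

$$\hat g^{\mathbf x}=B^\top\operatorname{adj}(BB^\top)\,(zU^{-1})\,e_i\,\hat\psi.$$

Then $UB\hat g^{\mathbf x}=z\hat\nu^{\mathbf x}e_i$, which is (3.3). Lemma 3 gives $\sigma_i$, with $\nu=\int_E\nu^{\mathbf x}\,dm^K$. ∎

**Proposition 3.** *Under Assumption 1, if $\mathcal Q$ contains $n$ totally independent members, then every sufficient summary has dimension at least $n-1$.*

*Proof.* Otherwise, after adding constant coordinates, there is a summary of dimension $n-2$. Take the perturbations of Proposition 2 and any randomized target $\kappa$ on their frame. For small $\varepsilon>0$, apply Lemma 2 to $\sigma_a=\varepsilon\sum_ja_j\sigma_j$ on the $(n-1)$-dimensional space $\{\sum_ja_j=0\}$.

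The resulting unit vector has a positive coordinate and a negative coordinate. The functions $C_j$ for $\kappa+\sigma_a$ and $\kappa-\sigma_a$ differ by $2\varepsilon a_j\nu(\log t)$. By Definition 1(ii), the difference $D_j(\kappa+\sigma_a)-D_j(\kappa-\sigma_a)$ has the sign of $a_j$. This contradicts Lemma 2. ∎

### 3.3 Generic members of an analytic family

By Proposition 3, a summary of dimension $M$ forces any $M+2$ members to be dependent at some exponent. It remains to find one exponent that works for all tuples.

**Assumption 2.** We have $\mathcal Q=\{q_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is open and connected. For every $x$, the function $\theta\mapsto q_\theta(x)$ is positive and real-analytic.

Under this assumption, replacing $\Theta$ by a non-empty open subset does not change $d_\lambda$, since ranks are determined by analytic minors. A subset of a Euclidean space is called *thin* if it is contained in a countable union of analytic submanifolds of positive codimension. Thin sets have Lebesgue measure zero.

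**Proposition 4.** *Under Assumption 2, let $n\ge2$. Suppose that $N(\mathcal Q)>n$ and that $d_\lambda(\mathcal Q)\ge n-1$ for every real $\lambda$. Then the tuples in $\Theta^n$ that are not totally independent form a thin set. Moreover, every subset of $\Theta$ that is not thin contains the parameters of $n$ totally independent members.*

*Proof.* See Appendix A. ∎

## 4 Variational inference problems with a sufficient summary

### 4.1 Characterization of the approximating family

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $N(\mathcal Q)=\infty$. If $(D,\mathcal Q)$ has a sufficient summary of dimension $M$, then $\mathcal Q$ is contained in a λ-exponential family of dimension at most $M$, for some real $\lambda$.*

*Proof.* Otherwise, Lemma 1 gives $d_\lambda(\mathcal Q)\ge M+1$ for every real $\lambda$. Proposition 4 provides $M+2$ totally independent members. This contradicts Proposition 3. ∎

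**Corollary 1.** *Suppose that $m$ has no atoms, Assumption 2 holds, $N(\mathcal Q)=\infty$, and each $\log q_\theta$ is bounded. The least dimension of a sufficient summary, over all admissible divergences, is*

$$\min_{\lambda\in\mathbb R}d_\lambda(\mathcal Q).$$

*When this number is finite, it is attained by a Rényi divergence.*

*Proof.* Every admissible divergence is finite on bounded laws. Combine Theorem 1 and Proposition 1. ∎

Analyticity serves to obtain a single λ-exponential family. A piecewise conclusion holds without it.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\log q$ is bounded for each $q\in\mathcal Q$. If there is a sufficient summary of dimension $M$, then $\mathcal Q$ is a countable union of subfamilies $\mathcal Q'$, each satisfying $d_\lambda(\mathcal Q')\le M$ for some real $\lambda$, or $N(\mathcal Q')\le M+2$.*

In the second case, $d_\lambda(\mathcal Q')\le M+1$ for every $\lambda$.

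*Proof.* By Proposition 3, there is a finite maximal totally independent set $q_1,\dots,q_k$. Let $T^z$ be the vector of the functions $\log_z(q_j/q_1)$, $j\geq2$, centered under $q_1$. By maximality and the proof of Lemma 1, every member of $\mathcal Q$ has the form

$$q_{z,\vartheta}\propto q_1\exp c_z(\vartheta,T^z),\qquad (z,\vartheta)\in\mathcal O,$$

where $\mathcal O=\{(z,\vartheta):\operatorname{ess\,inf}(1+z\langle\vartheta,T^z\rangle)>0\}$. Boundedness of the log-ratios makes $\mathcal O$ open. After a null set is discarded, it also makes $q_{z,\vartheta}(x)$ analytic on $\mathcal O$ for every $x$.

We prove the conclusion for the members of $\mathcal Q$ whose parameters lie in a given analytic submanifold of $\mathcal O$, by induction on its dimension. Dimension zero is immediate. Otherwise, cover the submanifold by countably many connected charts.

If the analytic family on a chart satisfies one of the two stated conditions, there is nothing to prove. If it satisfies neither, Proposition 4 applies with $n=M+2$. By Proposition 3, the parameters in this chart that correspond to members of $\mathcal Q$ then form a thin set. The induction hypothesis applies to the submanifolds that cover it. ∎

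### 4.2 Characterization of the divergence

We now consider summaries with exactly as many coordinates as the parameter, as in moment matching.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $N(\mathcal Q)=\infty$, and that $\theta\mapsto q_\theta$ is injective. If there is a sufficient summary of dimension $d$, then there is a real $\lambda$ such that:*

- ***(i)*** *$\mathcal Q$ is given by an open set of natural parameters in a $d$-dimensional λ-exponential family;*
- ***(ii)*** *$D(L)=\Phi(R_{1-\lambda}(L))$ for every bounded law $L$, where $\Phi$ is continuous and strictly increasing.*

*Proof.* **Step 1: the family.** Whenever $d_z(\mathcal Q)$ is finite, the natural parameter from Lemma 1 is a continuous injective function of $\theta$. By invariance of domain, $d_z(\mathcal Q)\ge d$ for all real $z$. Theorem 1 gives a $\lambda$ with $d_\lambda(\mathcal Q)=d$, and invariance of domain gives (i).

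The natural parameters cover a neighborhood of $0$. Hence $T$ is bounded if $\lambda\ne0$, and has exponential moments near $0$ if $\lambda=0$. In both cases $\varphi_\lambda$ is analytic near $0$. We restrict the family to a small ball of natural parameters and put $n=d+1$. By Proposition 4, almost every $n$-tuple in this ball is totally independent.

**Step 2: directions along which $D$ is constant.** Call a test function $\nu$ *neutral* if, for some totally independent $q_1,\dots,q_n$, a perturbation $\sigma$ adds $\nu(\log t)$ to $C_0$ and leaves $C_1,\dots,C_n$ unchanged. Scalar multiples of neutral functions are neutral.

Take a frame that carries $\sigma$ and the perturbations $\sigma_j$ of Proposition 2. We claim that

$$D_0(\kappa+\sigma)=D_0(\kappa-\sigma)\tag{4.1}$$

whenever $\kappa\pm\sigma$ are randomized targets. If not, we may assume that the left side is larger. For small $\varepsilon>0$, apply Lemma 2 to

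$$\sigma_{a,s}=s\sigma+\varepsilon\sum_{j=1}^n(a_j-\varepsilon s)\sigma_j,\qquad \sum_ja_j=0.$$

The pairs $(a,s)$ form a space of dimension $d+1$. We obtain a unit vector $(a,s)$, which we may take with $s\ge0$.

For $j\ge1$, the $j$-th difference in Lemma 2 has the sign of $a_j-\varepsilon s$. These numbers sum to $-n\varepsilon s$ and cannot have both signs. Hence $s>0$, all of them are non-positive, and at least one is negative. It follows that $|a_j|\le n\varepsilon$, so $\sigma_{a,s}\to\sigma$ as $\varepsilon\to0$. The difference for $j=0$ is then positive for small $\varepsilon$. This contradiction proves (4.1).

Put $\nu^\sharp(p)=\partial_p^2[\nu(\log p)]$. Suppose that $L$ and $L+\nu^\sharp$ are bounded laws with bounded densities. We deduce that

$$D(L+\nu^\sharp)=D(L).\tag{4.2}$$

Enlarge $I$ to contain both supports. Let $\omega$ be a density on $I$ with mean one, bounded above and away from zero. For $\eta\in(0,1)$ and $s\in[0,1]$, set

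$$\kappa_s(x,\cdot)=(1-\eta)(L+s\nu^\sharp)+\eta\omega.$$

Then $L_0(\kappa_s)=m(Y)\kappa_s+(1-m(Y))\delta_1$ moves along a segment with direction $\nu^\sharp$. Adding $h\sigma$ to $\kappa_s$ changes this law by $h\nu^\sharp$. Equation (4.1) applies to $h\sigma$ for all small $h$, uniformly in $s$. Thus $D_0(\kappa_s)$ takes the same value at any two sufficiently close values of $s$, and so it is constant. Letting $\eta\to0$ and $m(Y)\to1$ proves (4.2).

**Step 3: construction of neutral functions.** Let $\nu$ be a test function with $\hat\nu(\lambda)=0$. We show that $\nu$ is a $C^2$ limit of neutral functions supported in one compact set. Write $\hat\nu=(z-\lambda)\hat\psi$, where

$$\psi(u)=e^{\lambda u}\int_{-\infty}^ue^{-\lambda v}\nu(v)\,dv$$

is a test function.

The space $V=\operatorname{span}\{1,T_1,\dots,T_d\}$ is not closed under products. Otherwise each $T_i$ would satisfy a polynomial equation, and $N(\mathcal Q)$ would be finite. By polarization, $\langle b_1,T\rangle^2\notin V$ for some $b_1$.

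For a basis $b_1,\dots,b_d$ and a vector $b_n=\sum_{j\le d}\beta_jb_j$, put

$$W=\langle b_n,T\rangle^2-\sum_{j\le d}\beta_j\langle b_j,T\rangle^2.$$

The condition $W\notin V$ is open in $(b_1,\dots,b_n)$. It holds for the above $b_1$ and $b_n=2b_1$. By Step 1, we can choose the $b_j$ so that $W\notin V$ and the members $q_j=q_{\varepsilon b_j}$ are totally independent for all $\varepsilon=1/k$ with $k$ large.

Choose $Y$ on which $T$ is bounded, and a set $E\subset Y^{n+1}$ of positive measure on which

$$\Delta(\mathbf x)=\det\big[1;\ \langle b_1,T\rangle;\ \dots;\ \langle b_d,T\rangle;\ W\big]>0.$$

Here each listed function gives one row, by evaluation at $\mathbf x=(x_0,\dots,x_n)$.

Let $B^{(a)}$ be the matrix with rows (3.5) and with column $a$ removed. Put $\hat g_a^{\mathbf x}=(-1)^a\det(B^{(a)})\,\hat\psi$. Cofactor expansion gives $\sum_aq_j(x_a)^z\hat g_a^{\mathbf x}=0$ for $j\ge1$. It also gives

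$$\sum_a\hat g^{\mathbf x}_a=z\det[1;w_1;\dots;w_n]\,\hat\psi,\qquad w_j=\frac{q_j^z-1}{z}.$$

By Lemma 3, the function $\nu_\varepsilon$ defined by

$$\hat\nu_\varepsilon=\hat\psi\int_E\det[1;w_1;\dots;w_n]\,dm^{n+1}$$

is neutral. The supports of these functions lie in one compact set.

Uniformly on $Y$ and for purely imaginary $z$, Taylor expansion of (2.1) gives

$$w_j=\varepsilon\langle b_j,T-\nabla\varphi_\lambda(0)\rangle+\frac{\varepsilon^2}{2}\Big((z-\lambda)\langle b_j,T\rangle^2+A_j\Big)+O\big(\varepsilon^3(1+|z|)^2\big).$$

Here $A_j$ is a combination of $1,T_1,\dots,T_d$ with coefficients affine in $z$. Subtracting $\sum_{j\le d}\beta_jw_j$ from the last row yields

$$\varepsilon^{-(d+2)}\det[1;w_1;\dots;w_n]=\tfrac12(z-\lambda)\Delta(\mathbf x)+O\big(\varepsilon(1+|z|)^{c}\big)$$

for some constant $c$. The function $\hat\psi$ decreases rapidly on the imaginary axis. By Fourier inversion,

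$$\frac{2\,\nu_\varepsilon}{\varepsilon^{d+2}\int_E\Delta\,dm^{n+1}}\longrightarrow\nu\quad\text{in }C^2.$$

**Step 4: conclusion.** Put $\alpha=1-\lambda$. Let $L$ and $L'$ be bounded laws with smooth densities and $R_\alpha(L)=R_\alpha(L')$. Then $\nu(u)=C_{L'}(e^u)-C_L(e^u)$ is a test function, and $\nu^\sharp=L'-L$. If $f''(t)=t^{\alpha-2}$, then

$$\hat\nu(\lambda)=\int t^{\alpha-2}(C_{L'}-C_L)(t)\,dt=\int f\,d(L'-L)=0.$$

Take neutral functions $\nu_k\to\nu$ from Step 3. Take $\omega$ as in Step 2, on an interval containing the supports of $L$, $L'$ and all $\nu_k^\sharp$. For fixed $\eta\in(0,1)$ and large $k$, the function $(1-\eta)(L+\nu_k^\sharp)+\eta\omega$ is the density of a law. By (4.2),

$$D\big((1-\eta)(L+\nu_k^\sharp)+\eta\omega\big)=D\big((1-\eta)L+\eta\omega\big).$$

Let $k\to\infty$ and then $\eta\to0$. We obtain $D(L')=D(L)$.

Thus $D=\Phi\circ R_\alpha$ on bounded laws with smooth densities, on which $R_\alpha$ takes every positive value. For such a law $L$ and $s\in(0,1]$, consider its image under $r\mapsto1+s(r-1)$. Along this path, both $D$ and $R_\alpha$ are continuous and strictly increasing, and both tend to zero as $s\to0$. So $\Phi$ is continuous and strictly increasing, and extends by $\Phi(0)=0$.

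Every bounded law is a weak limit of laws with smooth densities supported in one compact set. Definition 1(iii) completes the proof. ∎

### 4.3 The example of elliptical distributions

Let $g$ be positive and real-analytic on a neighborhood of $[0,\infty)$, and normalized so that

$$q_{\mu,\Sigma}(x)=\det(\Sigma)^{-1/2}\,g\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big)\tag{4.3}$$

are densities on $\mathbb R^k$. In this subsection, densities are written with respect to Lebesgue measure. The parameter has dimension $d=k(k+3)/2$. Non-constant continuous likelihood ratios take infinitely many values, so $N(\mathcal Q)=\infty$.

**Corollary 2.** *Let $\mathcal Q$ be the family (4.3) on a connected open set of parameters. Suppose that Assumption 1 holds and that there is a sufficient summary of dimension $M$.*

- ***(i)*** *There is a polynomial $P$ of degree $j\ge1$ such that $g=e^P$, or $g=P^{1/\lambda}$ with $\lambda<0$. Moreover, $M\ge\binom{k+2j}{k}-1$.*
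- ***(ii)*** *If $M\le k(k+3)/2$, the family is Gaussian or Student. On bounded laws, $D$ is an increasing function of the Kullback–Leibler divergence in the Gaussian case. For $\nu$ degrees of freedom, it is an increasing function of the Rényi divergence of order $1+2/(\nu+k)$.*

*Proof.* Take $\lambda$ from Theorem 1. By analyticity, the whole elliptical family has λ-dimension at most $M$. Let $U$ be the span of the functions $q^\lambda$ if $\lambda\ne0$, and of $1$ and the functions $\log q-\log q'$ if $\lambda=0$. It has dimension at most $M+1$ and is invariant under invertible affine changes of variables.

Translation invariance implies that each $\partial_i$ acts on $U$. A dilation conjugates $\partial_i$ to $2\partial_i$, so $\partial_i$ is nilpotent. Hence $U$ consists of polynomials.

Dilation invariance makes $U$ graded, and $GL_k$ acts irreducibly on the homogeneous polynomials of each degree. Since $U$ is also closed under differentiation, it is the space of all polynomials up to some degree.

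Restricting to a line through the origin shows that $g(t^2)^\lambda$, or the derivative of $\log g(t^2)$, is a polynomial. So $g^\lambda$, or $\log g$, is a polynomial of some degree $j$, and $U$ consists of all polynomials of degree at most $2j$. Integrability excludes $j=0$ and $\lambda>0$. This proves (i).

In (ii), the dimension bound forces $j=1$ and $M=d$. The generator is then Gaussian, or Student with $\lambda=-2/(\nu+k)$. No other exponent has $d_\lambda=d$, so Theorem 3 identifies the divergence. ∎

**Corollary 3.** *Under Assumption 1, neither of the following families has a sufficient summary of finite dimension, even on a small open set of parameters:*

- ***(i)*** *the Student family with free location, scale matrix and degrees of freedom;*
- ***(ii)*** *the two-component location mixtures of a fixed Gaussian or Student density, with free weight and locations.*

*Proof.* By Theorem 1 and analyticity, it suffices to show that the whole family has $d_\lambda=\infty$ for every real $\lambda$.

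In (i), the preceding proof would require $-\lambda(\nu+k)/2$ to be a positive integer for every $\nu$. This is impossible.

In (ii), fix distinct components $q_1,q_2$ and put $r=q_1/q_2$. A finite-dimensional function space is closed under pointwise limits. Differentiating the $\lambda$-th power of $q_2(1+\xi(r-1))$ at $\xi=0$ therefore puts

$$\lambda(\lambda-1)\cdots(\lambda-j+1)\,q_2^\lambda(r-1)^j$$

in the span for every $j$. For $\lambda=0$, the logarithm gives non-zero multiples of $(r-1)^j$. As $r$ takes infinitely many values, $\lambda$ must be a positive integer. The span then contains all translates of the integrable function $q_2^\lambda$. Their Fourier transforms show that they are linearly independent. ∎

### 4.4 Discussion and comparison with existing results

**Characterizations of families.** The classical theorem [11], including its form for continuous statistics [2], concerns the likelihood of independent observations. Gayen and Kumar [9] characterize power-law families through sufficiency for specified generalized likelihoods. The projection results of [10, 13, 17] start from a Rényi divergence and the matching family. Theorem 1 starts from neither, and the exponent $\lambda$ is part of its conclusion.

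**Characterizations of divergences.** Csiszár [7] derives divergences from axioms on selection rules. Amari [1] identifies the α-divergences as those that are both $f$-divergences and decomposable Bregman divergences on positive measures. Bec, Le Corre and Garivier [3] show that Kullback–Leibler is essentially the only $C^2$ $f$-divergence for which maximum-entropy reconstruction, projection and ordinary moment matching are compatible. These last two results assume an integral form.

Mu, Pomatto, Strack and Tamuz [15] work, as we do, with general divergences that are monotone in the Blackwell order. They obtain mixtures of Rényi divergences from additivity over products. Theorem 3 uses no additivity, and a single family with a summary as short as its parameter selects a single Rényi order.

**Role of the assumptions.** Data processing cannot be omitted. The Bregman divergence $\int[b(\pi)-b(q)-b'(q)(\pi-q)]\,dm$ has the summary $\int T\pi\,dm$ whenever $b'(q)\in\operatorname{span}\{1,T\}$ for all members, as happens for generalized exponential families [16]. Continuity of the summary cannot be omitted either, since otherwise one real number could encode the whole target.

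Our results do not cover Wasserstein distances, sample spaces with atoms, or families whose support depends on the parameter. When $M>d$, we constrain the family but do not classify the divergence.

## 5 Conclusion

For admissible divergences and atomless analytic families that do not reduce to a finite partition, a finite sufficient summary can exist only inside a λ-exponential family. When the summary is as short as an identifiable parameter, the divergence is determined on bounded laws, up to an increasing transformation. In this setting, the pairing used in [10] is the only one available.

Extending it to other elliptical generators thus requires longer summaries, approximate summaries, or a criterion that is not admissible. Two questions remain open. The first is to classify the divergences that admit longer summaries. The second is whether an approximately sufficient summary forces the family to be close to a λ-exponential family.

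## Appendix A. Proof of Proposition 4

We use the fact that a real-analytic set is a countable union of analytic submanifolds [12]. In particular, the zero set of a non-zero analytic function on a connected open set is thin. The image of an analytic map that is nowhere a submersion is also thin. To see this, apply the constant rank theorem where the rank is maximal on a component, and use induction on the dimension of the remainder. The differentiation argument below follows the classical proof of the trisecant lemma; see [6].

**Reduction to finitely many points.** Divide all densities by one member. Consider the measurable map that sends $x$ to the function $\theta\mapsto\log q_\theta(x)$ in the separable space $C(\Theta)$. Discard the null set mapped outside the support of its distribution. A linear relation among finitely many powers or logarithms of members that holds almost everywhere now holds everywhere.

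Choose $n$ members and $n$ points with $\det(q_j(x_a)^z)\ne0$ at $z=1$. This determinant has finitely many real zeros. For each zero $z$, including $0$, add finitely many points that witness $d_z\ge n-1$. Since $N(\mathcal Q)>n$, we can also add $n+1$ points whose functions $\theta\mapsto\log q_\theta(x)$ are distinct. These functions vanish at the reference parameter, so their differences are non-constant.

Let $\mathcal X_1$ be the resulting finite set, and put $v(\theta,z)=(q_\theta(x)^z)_{x\in\mathcal X_1}$. For each fixed real $z$ and each $k\le n$, the $k$-tuples that are dependent on $\mathcal X_1$ at the exponent $z$ form a proper analytic subset of $\Theta^k$. This includes $z=0$, interpreted through (3.5).

**A varying exponent is impossible.** Suppose that, for some $k\le n$, the tuples that are dependent on $\mathcal X_1$ at some $z\ne0$ do not form a thin set. Take the least such $k$. Dependence of a pair means proportionality, whatever $z\ne0$ may be, so $k\ge3$.

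Consider the analytic set

$$\Big\{(\theta_1,\dots,\theta_k,z,c):\ z\neq0,\ |c|=1,\ \sum_jc_jv(\theta_j,z)=0\Big\}.$$

Its projection to $\Theta^k$ is a submersion at some point of one of its submanifolds. Hence there are analytic functions $z$ and $c$ on a connected open subset of $\Theta^k$ such that

$$\sum_{j=1}^kc_j\,v(\theta_j,z)=0.\tag{A.1}$$

By the statement on fixed exponents, $z$ is not constant. By minimality of $k$, all $c_j$ are non-zero outside a thin set. After shrinking the domain and relabeling, we may assume that no $c_j$ vanishes and that $z$ has a non-zero derivative with respect to $\theta_k$ in some direction $e$.

The implicit function theorem lets us treat $(\theta_1,\dots,\theta_{k-1},z)$ as free variables, with $\theta_k$ moving on a line of direction $e$. Differentiate (A.1) with respect to $\theta_1$ or $\theta_2$, in any direction $b$, while keeping $z$ fixed. Both $\partial_bv(\theta_1,z)$ and $\partial_bv(\theta_2,z)$ lie in

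$$\operatorname{span}\{v(\theta_1,z),\dots,v(\theta_k,z),\ \partial_ev(\theta_k,z)\},$$

which has dimension at most $k$. Therefore the $k+1$ vectors

$$v(\theta_1,z),\dots,v(\theta_{k-1},z),\ \partial_bv(\theta_1,z),\ \partial_bv(\theta_2,z)\tag{A.2}$$

are dependent on an open set. By analyticity, they are dependent on all of $\Theta^{k-1}\times\mathbb R$.

Take $k+1$ of the points with distinct functions $\theta\mapsto\log q_\theta(x_a)$. For a generic $\theta_*$ and $b$, the numbers $s_a=\partial_b\log q_{\theta_*}(x_a)$ are distinct. In (A.2), put $\theta_j=\theta_*+t_jb$ with distinct $t_j$, take divided differences, and let all $t_j\to0$. It follows that $v,\partial_bv,\dots,\partial_b^kv$ are dependent at $\theta_*$ for every $z$.

Their determinant on the chosen points is $\prod_aq_{\theta_*}(x_a)^z$ times a polynomial in $z$. The leading coefficient of this polynomial is the Vandermonde determinant of the $s_a$, which is not zero. This contradiction proves the first assertion.

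**Subsets that are not thin.** It remains to show that if $F^n$ is thin, then $F$ is thin. Cover $F^n$ by the zero sets of countably many non-zero analytic functions $f_i$, each defined on a product of balls. The values of $\theta$ for which some $f_i(\theta,\cdot)$ vanishes identically form a thin set.

If $F$ is not thin, choose $\theta\in F$ outside this set. The functions $f_i(\theta,\cdot)$ then show that $F^{n-1}$ is thin. Repeating the argument shows that $F$ is thin, a contradiction. ∎
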